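\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title{A Priori Lower Bounds on the Number of Distinct Eigenvalues of a Hermitian Matrix After Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounds of Farrell, Xu, and Wang and Wu limit how much a low-rank update can increase the number of distinct eigenvalues of a matrix. They give no a priori limit on the decrease, since the updated matrix may be highly defective. In this paper, we ask how large an update must be to produce a given decrease. For every Hermitian matrix $A$ and an arbitrary update $B$, we bound the number of distinct eigenvalues of $A+B$ from below in terms of the spectral gaps of $A$ and the rank and norm of $B$. For Hermitian matrices of order $n$ whose eigenvalues are separated and regularly distributed over $[-1,1]$, we obtain the sharp asymptotic answer. As $k\to\infty$ and $n/(rk)\to\infty$, the smallest update of rank at most $r$ that leaves at most $k$ distinct eigenvalues has norm $2^{(\beta+o(1))n/(rk)}$. Here $\beta\in(0,1]$ is the squared Hellinger affinity between the eigenvalue distribution and the arcsine law.
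\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{}{\sc Lower Bounds on the Number of Distinct Eigenvalues}

\section{Introduction}
\setcounter{equation}{0}

The number of distinct eigenvalues of a low-rank updated matrix was studied by Farrell \cite{Farrell} in connection with Krylov methods. His upper bound was improved by Xu \cite{Xu}, and then by Wang and Wu \cite{WW}, who stressed the need for {\it a priori} bounds, which use only the original matrix and the update. We are concerned with a priori bounds in the opposite direction.

We use the following notation. For $M\in\mathbb{C}^{n\times n}$, the set of distinct eigenvalues is $\Lambda(M)$, its cardinality is $|\Lambda(M)|$, the rank is $r(M)$, and the spectral norm is $\|M\|$. The defectivity $d(M)$ is $n$ minus the sum of the geometric multiplicities of the eigenvalues. The letters $r$ and $k$ denote positive integers, $\ii$ is the imaginary unit, and $\log$ is the natural logarithm. Our starting point is the following result.

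\begin{theorem}\label{ThmWW}{\rm\cite[Theorem 2.4]{WW}}
If $A,B\in\mathbb{C}^{n\times n}$ and $C=A+B$, then
\[
|\Lambda(C)|\leq \big(r(B)+1\big)|\Lambda(A)|+d(A)-d(C)-|\Lambda(A)\backslash\Lambda(C)|.
\]
\end{theorem}

Exchanging $A$ and $C$, we obtain for Hermitian $A$ the lower bound
\begin{equation}\label{reverse}
|\Lambda(C)|\geq\frac{|\Lambda(A)|+|\Lambda(C)\backslash\Lambda(A)|-d(C)}{r(B)+1}.
\end{equation}
It involves the unknown quantity $d(C)$, and this term cannot be dropped. Indeed, if $A$ has simple eigenvalues, then a rank-one update can produce any characteristic polynomial, including $z^n$; see \cite{Krupnik,Merzel} and Lemma \ref{LemPlace} below. An a priori lower bound must therefore use more about $B$ than its rank. This leads to the question of how large a low-rank update must be in order to leave only $k$ distinct eigenvalues.

\begin{definition}
For $A\in\mathbb{C}^{n\times n}$, put
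\[
\kappa_{r,k}(A)=\inf\big\{\|B\|:\ B\in\mathbb{C}^{n\times n},\ r(B)\leq r,\ |\Lambda(A+B)|\leq k\big\}.
\]
\end{definition}

The closest quantitative work that we know comes from control theory. Mehrmann and Xu \cite{MX} analyzed the size and sensitivity of the feedback in single-input pole placement, and Grigoriev and Handel \cite{GH} found exponentially large gains in a spatially extended system. Lower bounds on the control energy that are exponential in $n/r$, for systems with $r$ inputs and clustered eigenvalues, are proved in \cite{PZB,Olshevsky}; the second paper uses logarithmic capacity. In infinite dimensions, Baranov and Yakubovich \cite{BY} studied when a rank-one perturbation removes the spectrum of a selfadjoint operator. In $\kappa_{r,k}(A)$, the range of $B$ and the positions and multiplicities of the new eigenvalues are all free. To our knowledge, this quantity has not been considered before.

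In this paper, we first give an explicit a priori lower bound on $|\Lambda(A+B)|$ that holds for every Hermitian $A$ and every $B$ (Theorem \ref{ThmA}). We then consider Hermitian matrices $A_n$ of order $n$ with eigenvalues $\cos\theta_i$, where the angles $\theta_i$ are separated and locally follow a continuous density $\rho$ that is positive on $(0,\pi)$ (Definition \ref{DefReg}). Theorem \ref{ThmB} states that
\[
\log_2\kappa_{r,k}(A_n)=\big(\beta+o(1)\big)\frac{n}{rk},\qquad
\beta=\frac1\pi\Big(\int_0^\pi\sqrt{\rho(\theta)}\,d\theta\Big)^2,
\]
whenever $k\to\infty$ and $n/(rk)\to\infty$, however slowly. Consequently, the fewest distinct eigenvalues that an update of rank at most $r$ and norm at most $K$ can leave is asymptotic to $\beta n/(r\log_2K)$, provided that this number and $K$ tend to infinity. For the normalized adjacency matrix of a path, we also give explicit bounds for finite $n$ (Theorem \ref{ThmPath}).

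The key is to attach to the update an analytic function in the unit disc with nonnegative real part. Its value at the origin is controlled by the rank and norm of $B$. Its imaginary part on the circle is close to a difference of eigenvalue counting functions, which must oscillate strongly if $A+B$ has few distinct eigenvalues.

\section{The main results}
\setcounter{equation}{0}

Throughout this section, $A$ is Hermitian of order $n$ and $\Lambda(A)\subset[-1,1]$, which can always be arranged by shifting $A$ and scaling $A$ and $B$. We write $p(z)=\det(zI-A)$ and denote the eigenvalues by $a_i=\cos\theta_i$, where $0\leq\theta_1\leq\cdots\leq\theta_n\leq\pi$.

For a polynomial $q$ with all its zeros in $[-1,1]$, let $N_q(\theta)$ be the number of zeros $\cos\alpha$ with $0\leq\alpha<\theta$, counted with multiplicity. Suppose that $q$ is monic and has the same degree as $p$. Put
\[
z=\tfrac12(\zeta+\zeta^{-1}),\qquad f(\zeta)=\frac{q(z)}{p(z)},\qquad \xi=N_q-N_p\ \text{ on }(0,\pi),
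\]
and extend $\xi$ to an odd $2\pi$-periodic function. Since
\[
2\zeta(z-\cos\alpha)=(1-\zeta e^{\ii\alpha})(1-\zeta e^{-\ii\alpha}),
\]
the rational function $f$ has all its zeros and poles on the unit circle, and $f(0)=1$. For $\zeta=e^{\ii\theta}$ with $0<\theta<\pi$, the principal arguments of the two factors on the right add up to $\theta$ if $\theta<\alpha$, and to $\theta-\pi$ if $\theta>\alpha$. Hence the branch of $\log f$ that vanishes at the origin satisfies
\begin{equation}\label{arg}
\im\log f(e^{\ii\theta})=-\pi\xi(\theta).
\end{equation}
Here and below, relations on the circle are understood to hold outside a finite set.

We call $F$ {\it admissible} if it is analytic in the open unit disc, extends continuously to the circle outside a finite set, and satisfies $\re F\geq0$ and $F(\bar\zeta)=\overline{F(\zeta)}$. The first lemma contains all the information on $B$ that our lower bounds use.

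\begin{lemma}\label{LemF}
Suppose that $r(B)\leq r$ and $|\Lambda(A+B)|\leq k$, and put
\[
\Gamma=r\log\big(8\sqrt{1+\|B\|^2}\,\big).
\]
Then there are a monic polynomial $q$ of degree $n$ with at most $k$ distinct zeros, all in $[-1,1]$, and an admissible function $F$ such that
\begin{equation}\label{Fprop}
F(0)\leq\Gamma,\qquad \big|\im F(e^{\ii\theta})-\pi\xi(\theta)\big|\leq\frac{3\pi r}{2}.
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $r\leq n$. Write $B=U\Sigma V^*$, where $U,V\in\mathbb{C}^{n\times r}$ have orthonormal columns and $\|\Sigma\|=\|B\|$. Let the columns of $W\in\mathbb{C}^{n\times r'}$ be an orthonormal basis of the sum of the ranges of $U$ and $V$, so that $r\leq r'\leq2r$. For $|\zeta|<1$, define
\[
X(\zeta)=(1-\zeta^2)\,W^*\big((1+\zeta^2)I-2\zeta A\big)^{-1}W.
\]
Then $X(0)=I$ and $X(\bar\zeta)=X(\zeta)^*$. Moreover, $X+X^*$ is positive semidefinite, because
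\[
\frac{1-\zeta^2}{1+\zeta^2-2\zeta\cos\alpha}
=\frac12\Big(\frac{1+\zeta e^{\ii\alpha}}{1-\zeta e^{\ii\alpha}}+\frac{1+\zeta e^{-\ii\alpha}}{1-\zeta e^{-\ii\alpha}}\Big)
\]
has positive real part. We have
\[
\frac{\det(zI-A-B)}{p(z)}=\det(I-Y),\qquad Y=\frac{2\zeta}{1-\zeta^2}\,\Sigma\,(V^*W)X(W^*U).
\]
Let $\omega=2/|1-\zeta^2|\geq1$. For $j\leq r$, the singular values of $Y$ and $X$ satisfy
\[
1+\sigma_j(Y)\leq\omega\big(1+\|B\|\sigma_j(X)\big)\leq\omega\sqrt{1+\|B\|^2}\sqrt{1+\sigma_j(X)^2}.
\]
Weyl's inequalities give $|\det(I-Y)|\leq\prod_j(1+\sigma_j(Y))$. Also, $I+X^*X\leq(I+X)^*(I+X)$. It follows that $|\det(I-Y)|\leq|H(\zeta)|$, where
\[
H(\zeta)=(1+\|B\|^2)^{r/2}\Big(\frac{2}{1-\zeta^2}\Big)^r\det\big(I+X(\zeta)\big).
\]
The number $1-\zeta^2$ and the eigenvalues of $I+X$ lie in the open right half-plane. Thus the rational function $H$ has an analytic logarithm in the disc, real at the origin, with $|\im\log H|\leq\pi(r+r')/2\leq3\pi r/2$ and $\log H(0)\leq\Gamma$.

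Let $q$ be obtained from $\det(zI-A-B)$ by moving each zero to the nearest point of $[-1,1]$. This increases neither the number of distinct zeros nor the modulus of the polynomial on $[-1,1]$. Hence $|f/H|\leq1$ on the circle. The function $f/H$ is rational and has no pole in the open disc, so $|f/H|\leq1$ there as well. By \eqref{arg}, $F=\log H-\log f$ has the required properties.
\end{proof}

Our first bound uses the following count of the eigenvalues of $A$, which discounts tight clusters.

\begin{definition}
The angles $\theta_i$ cut $[0,\pi]$ into intervals, called gaps. Let their lengths be $\pi\ell_1\geq\pi\ell_2\geq\cdots$. We put
\[
e(A)=\max_{j\geq1}\ j\sum_{i>j}\ell_i.
\]
\end{definition}

For instance, $e(A)$ is about $n/4$ if the $n$ angles are equally spaced. We can now state the first main theorem.

\begin{theorem}\label{ThmA}
Let $A$ be Hermitian with $\Lambda(A)\subset[-1,1]$. Then, for every nonzero $B\in\mathbb{C}^{n\times n}$,
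\begin{equation}\label{boundA}
|\Lambda(A+B)|\geq\frac{e(A)}{r(B)\big(7+\log(1+\|B\|^2)\big)}-1.
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma \ref{LemF} with $r=r(B)$ and $k=|\Lambda(A+B)|$. Fix $j\geq1$, put $S=\sum_{i>j}\ell_i$, and define $T$ by $2T+1=j/(k+1)$.

The angles of the zeros of $q$ cut $(0,\pi)$ into at most $k+1$ intervals, on each of which $N_q$ is constant. The function $N_p$ takes different integer values on different gaps. Therefore the set where $|\xi|\leq T$ meets at most $(k+1)(2T+1)=j$ gaps. By \eqref{Fprop}, on a proportion at least $S$ of the circle we have
\[
|F|\geq t,\qquad\text{where}\quad t=\pi T-\frac{3\pi r}2=\frac\pi2\Big(\frac{j}{k+1}-1-3r\Big).
\]
We now use the standard proof of Kolmogorov's weak-type inequality. If $t>0$, the harmonic function $\re\big(F/(F+t)\big)$ takes values in $[0,1]$, and it is at least $1/2$ wherever $|F|\geq t$. The mean value property gives $St\leq2\Gamma$. This is also true if $t\leq0$. Since $S\leq1$, we conclude that
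\[
\frac{jS}{k+1}\leq1+3r+\frac{4\Gamma}{\pi}\leq r\big(7+\log(1+\|B\|^2)\big).
\]
Maximizing over $j$ proves \eqref{boundA}.
\end{proof}

\begin{remark}
Unlike \eqref{reverse}, the bound \eqref{boundA} needs no information on $A+B$. Applying estimates for conjugate functions to perturbation determinants is a classical idea in the theory of Volterra operators {\rm\cite{GK}}.
\end{remark}

\begin{example}
The quantity $e(A)$ in \eqref{boundA} cannot be replaced by a constant multiple of $|\Lambda(A)|$, as the discrete Volterra operator shows. Let $Z$ be the $n\times n$ matrix with ones above the diagonal and zeros elsewhere, and let
\[
A=\frac{\ii}{n}(Z-Z^*),\qquad B=\frac{\ii}{n}(I+Z+Z^*).
\]
The Hermitian matrix $A$ has the $n$ distinct eigenvalues $\frac1n\cot\frac{(2j-1)\pi}{2n}\in(-1,1)$, and $r(B)=\|B\|=1$. However, $A+B=\frac{\ii}{n}(I+2Z)$ has only one eigenvalue.

Nor does the phenomenon extend to all normal matrices with evenly spread spectra. The cyclic shift has $n$ equally spaced eigenvalues, and it becomes nilpotent when one of its nonzero entries is replaced by zero.
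\end{example}

To find the sharp constant, we need a substitute for Kolmogorov's inequality. For $\eps>0$, put $L_\eps=-\log(1-e^{-\eps})$ and
\[
\phi_\eps(t)=\begin{cases}\min\{L_\eps,\,-\log|\sin t|\},&|t|\leq\pi/2,\\ 0,&|t|>\pi/2.\end{cases}
\]
This function is uniformly continuous and nonincreasing in $|t|$, and
\begin{equation}\label{phi}
0\leq\phi_\eps\leq L_\eps,\qquad \int_{\mathbb R}\phi_\eps(t)\,dt\leq\pi\log2.
\end{equation}
Let $P_R$ be the Poisson kernel of the disc, normalized by $\int_{-\pi}^\pi P_R(t)\,dt=1$.

\begin{lemma}\label{LemSharp}
Let $F$ be admissible, let $\zeta_0=Re^{\ii\theta}$ with $0\leq R<1$, and let $M,\eps,\eta>0$. If
\begin{equation}\label{hyp}
\int_{-\pi}^{\pi}\phi_\eps\Big(\frac{\im F(e^{\ii t})-\im F(\zeta_0)}{M}\Big)P_R(\theta-t)\,dt\leq\log2+\eta,
\end{equation}
then $\re F(\zeta_0)\geq M(\log2-\eps-\eta)$.
\end{lemma}
\begin{proof}
On the half-plane $\re w>0$, define $\Phi(w)=\max\{0,-\log|1-e^{-w}|\}$ if $|\im w|<\pi/2$, and $\Phi(w)=0$ otherwise. Since $|1-e^{-w}|>1$ when $\im w=\pm\pi/2$, the function $\Phi$ vanishes near these two half-lines. So it is continuous and subharmonic. The inequalities
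\[
|1-e^{-w}|\geq|\sin(\im w)|,\qquad |1-e^{-w}|\geq1-e^{-\re w}
\]
show that $\Phi(w)\leq\phi_\eps(\im w)$ if $\re w\geq\eps$.

Let $G=\eps+\big(F-\ii\im F(\zeta_0)\big)/M$. Then $\Phi\circ G$ is bounded and subharmonic, so it is at most the Poisson integral of its boundary values. As $G(\zeta_0)$ is real, \eqref{hyp} gives
\[
-\log\big(1-e^{-G(\zeta_0)}\big)\leq\log2+\eta.
\]
Hence $e^{-G(\zeta_0)}\leq1-e^{-\eta}/2\leq e^{\eta}/2$, which is the assertion.
\end{proof}

\begin{remark}
The lemma is modeled on $F(\zeta)=-M\log\big((1+\zeta)/2\big)$, whose imaginary part is uniformly distributed on the circle. This map appears in the conformal Skorokhod embedding of the uniform law {\rm\cite{MP}}. A related classical fact is that the symmetric star has the largest capacity among stars made of a given number of unit segments; see {\rm\cite{Dubinin}}. For our purposes it matters that Lemma \ref{LemSharp} applies at every point $\zeta_0$ and tolerates errors in $\im F$.
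\end{remark}

For upper bounds on $\kappa_{r,k}$, we use the well-known formula for rank-one pole placement; compare \cite{Krupnik,MX}.

\begin{lemma}\label{LemPlace}
Suppose that the Hermitian matrix $A$ has simple eigenvalues, and let $q$ be monic of degree $n$. Then there is a matrix $B$ with $r(B)\leq1$ such that
\[
\det(zI-A-B)=q(z),\qquad \|B\|=\sum_{i=1}^n\Big|\frac{q(a_i)}{p'(a_i)}\Big|.
\]
\end{lemma}
\begin{proof}
We may take $A$ diagonal. Choose vectors $u,v$ with $u_iv_i=q(a_i)/p'(a_i)$ and $|u_i|=|v_i|$, and let $B=-uv^T$. Then $B$ has the stated norm, and partial fractions give
\[
\frac{\det(zI-A-B)}{p(z)}=1+\sum_i\frac{u_iv_i}{z-a_i}=\frac{q(z)}{p(z)}.
\]
\end{proof}

These lemmas already give explicit bounds in a model case.

\begin{theorem}\label{ThmPath}
Let $A=\frac12\,{\rm tridiag}(1,0,1)$ be of order $n$, and put $m=n/(rk)$. Then, for all $n$, $r$ and $k$,
\[
\sqrt{1+\kappa_{r,k}(A)^2}\geq\frac{2^m}{22\,(1+m)^5}.
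\]
If $r=1$ and $k$ divides $n$, then $\kappa_{1,k}(A)\leq2^{m-1}$.
\end{theorem}
\begin{proof}
Here $\theta_i=i\pi/(n+1)$, so $|N_p(t)-nt/\pi|\leq1$ on $(0,\pi)$. Let $B$, $q$ and $F$ be as in Lemma \ref{LemF}. The odd periodic extension of $N_q(t)-nt/\pi$ jumps only at the points $\pm\alpha$ with $q(\cos\alpha)=0$. Thus the circle splits into at most $2k$ arcs, on each of which
\[
\big|\im F(e^{\ii t})+nt-{\rm const}\big|\leq\pi+\frac{3\pi r}{2}\leq\frac{5\pi r}{2}.
\]
Take $\zeta_0=0$, $M=n/k$ and $\eps=1/m$ in Lemma \ref{LemSharp}. On each arc, the argument of $\phi_\eps$ in \eqref{hyp} is within $5\pi/(2m)$ of a linear function of slope $-k$. By \eqref{phi} and the monotonicity of $\phi_\eps$, the arc contributes at most $(\pi\log2+5\pi L_\eps/m)/(2\pi k)$ to the integral. So \eqref{hyp} holds with $\eta=5L_\eps/m$. Since $L_\eps\leq\log(1+m)$, we get
\[
\Gamma/r\geq F(0)/r\geq m\log2-1-5\log(1+m).
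\]
This proves the lower bound, as $8e<22$.

For the upper bound, let $T_k$ and $U_n$ be the Chebyshev polynomials of the first and second kind. Then $p=2^{-n}U_n$ and $|p'(a_i)|=2^{-n}(n+1)/\sin^2\theta_i$. The polynomial $q=(2^{1-k}T_k)^m$ is monic, has $k$ distinct zeros, and satisfies $|q(a_i)|\leq2^{m-n}$. The claim follows from Lemma \ref{LemPlace} and $\sum_i\sin^2\theta_i=(n+1)/2$.
\end{proof}

We turn to general eigenvalue distributions.

\begin{definition}\label{DefReg}
Let $\rho$ be continuous on $[0,\pi]$ and positive on $(0,\pi)$, with $\int_0^\pi\rho=1$. A sequence of Hermitian matrices $A_n\in\mathbb{C}^{n\times n}$ with spectra in $[-1,1]$ is regular with density $\rho$ if its angles $\theta_i$ satisfy the following conditions.

{\rm(a)} For every $\eps>0$ there is a constant $C_\eps$ such that, for all $n$ and all intervals $J\subset[0,\pi]$,
\[
\Big|\#\{i:\theta_i\in J\}-n\int_J\rho\,\Big|\leq\eps n|J|+C_\eps,
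\]
where $|J|$ is the length of $J$.

{\rm(b)} There is a constant $c>0$ such that $\theta_{i+1}-\theta_i\geq c/n$ for all $n$ and all $i<n$.

\noindent For such a sequence, we put $\beta=\frac1\pi\big(\int_0^\pi\sqrt\rho\,\big)^2$.
\end{definition}

The number $\beta$ is the squared Hellinger affinity between $\rho$ and the constant density $1/\pi$, which corresponds to the arcsine law on $[-1,1]$. By the Cauchy--Schwarz inequality, $0<\beta\leq1$.

From now on, $r$ and $k$ may depend on $n$, and we assume that
\begin{equation}\label{regime}
k\to\infty,\qquad m=\frac{n}{rk}\to\infty.
\end{equation}
To construct an update, we split the eigenvalues of $A_n$ into $r$ classes and treat each class by a rank-one update. Accordingly, let
\[
p_l(z)=\prod_{i\equiv l\ ({\rm mod}\ r)}(z-a_i),\qquad l=1,\ldots,r.
\]
The next lemma provides target polynomials whose zeros lie in a common set of $k$ points.

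\begin{lemma}\label{LemCons}
Let $(A_n)$ be regular, assume \eqref{regime}, and fix $\eps,\delta>0$. For all large $n$ there are $k$ points in $[-1,1]$, and monic polynomials $q_l$ with $\deg q_l=\deg p_l$ and with all their zeros among these points, such that $f_l(\zeta)=q_l(z)/p_l(z)$ satisfies
\[
\max_{1\leq l\leq r}\ \max_{|\zeta|=e^{-\delta/k}}\log|f_l(\zeta)|\leq m\big(\beta\log2+3\eps+o(1)\big).
\]
\end{lemma}
\begin{proof}
We collect the zeros of $p_l$ at the points of a grid. This makes $\log|f_l|$ oscillate, with peaks whose height varies along the circle. A smooth correction $s$ of the counting function then brings all the peaks to nearly the same level. All estimates below are uniform in $l$ and $j$.

{\it Step 1: the grid and the correction.} Put
\[
w=\frac{\sqrt\rho+\eps}{\int_0^\pi(\sqrt\rho+\eps)},\qquad g=\frac\rho w,\qquad \bar g=\frac1\pi\int_0^\pi g.
\]
Then $\bar g\leq\beta+\eps\int_0^\pi\sqrt\rho\leq\beta+2\eps$. Extend the continuous functions $w$ and $g$ evenly and $2\pi$-periodically. Choose $0=\gamma_0<\cdots<\gamma_{k-1}=\pi$ so that $w$ has integral $1/(k-1)$ over each cell $J_j=[\gamma_{j-1},\gamma_j]$. Thus $k|J_j|=1/w(\gamma_j)+o(1)$. The $k$ points will be the numbers $\cos\gamma_j$.

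For a smooth odd periodic function $s(t)=\sum_{h\geq1}s_h\sin ht$, write $\tilde s(t)=-\pi\sum_{h\geq1}s_h\cos ht$. We fix such an $s$, independent of $n$ and vanishing near $0$ and $\pi$, for which
\begin{equation}\label{corr}
\tilde s+g\log2\leq\bar g\log2+\eps.
\end{equation}
To see that it exists, note that $(\bar g-g)\log2$ is even and continuous with mean zero. So it is uniformly within $\eps/2$ of $\tilde s$ for some sine polynomial $s$. Multiply this polynomial by a smooth even periodic cutoff that vanishes near the multiples of $\pi$, equals one at distance at least $\sigma$ from them, and has derivative $O(1/\sigma)$. Because $s(0)=s(\pi)=0$, the change in $s$ has a uniformly bounded derivative supported on a set of length $O(\sigma)$. By Parseval's identity and the Cauchy--Schwarz inequality, its Fourier coefficients have $\ell^1$ norm $O(\sqrt\sigma)$. Hence \eqref{corr} holds for small $\sigma$.

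{\it Step 2: the multiplicities.} Write $N=N_{p_l}$. Among consecutive indices, the number in class $l$ differs from $1/r$ of the total by at most one. So condition (a) and $m\to\infty$ give
\begin{equation}\label{slope}
N(\gamma_{j-1}+\tau|J_j|)-N(\gamma_{j-1})=m\big(g(\gamma_j)\tau+o(1)\big),\qquad0\leq\tau\leq1.
\end{equation}
Let $\nu_j^*$ be the mean of $N+ms$ over $J_j$. We round these numbers one after another. We take $\nu_j=\lfloor\nu_j^*\rfloor$ if $\sum_{i<j}(\nu_i-\nu_i^*)|J_i|\geq0$, and $\nu_j=\lceil\nu_j^*\rceil$ otherwise. By induction,
\begin{equation}\label{round}
\Big|\sum_{i\leq j}(\nu_i-\nu_i^*)|J_i|\Big|\leq\max_i|J_i|=O(1/k).
\end{equation}

We claim that $0\leq\nu_1\leq\cdots\leq\nu_{k-1}\leq\deg p_l$ for large $n$. The outer inequalities hold because $s$ vanishes on the first and last cells. If $s$ vanishes on $J_j\cup J_{j+1}$, then the integer $N(\gamma_j)$ satisfies $\nu_j^*\leq N(\gamma_j)\leq\nu_{j+1}^*$, so $\nu_j\leq\nu_{j+1}$. Otherwise $\gamma_j$ lies in a fixed compact subset of $(0,\pi)$, on which $g$ is bounded away from zero. In that case \eqref{slope} gives $\nu_{j+1}^*-\nu_j^*=m(g(\gamma_j)+o(1))\geq2$. This proves the claim. Hence there is a monic polynomial $q_l$ of degree $\deg p_l$, with all its zeros among the points $\cos\gamma_j$, such that $N_{q_l}=\nu_j$ in the interior of $J_j$.

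Let $\xi=N_{q_l}-N$, extended as before, and put
\[
E(t)=\int_0^t\Big(\frac{\xi(u)}{m}-s(u)\Big)du.
\]
This function is even and $2\pi$-periodic. By \eqref{slope}, the integrand at $\gamma_{j-1}+\tau|J_j|$ equals $g(\gamma_j)(\frac12-\tau)+o(1)$. By \eqref{round}, $kE(\gamma_j)=O(1/m)$. Therefore
\begin{equation}\label{parabola}
kE(\gamma_{j-1}+\tau|J_j|)=\frac{g(\gamma_j)}{w(\gamma_j)}\,b(\tau)+o(1),\qquad0\leq\tau\leq1,
\end{equation}
where $b$ is the $1$-periodic extension of $\tau(1-\tau)/2$, that is,
\[
b(\tau)=\frac1{12}-\sum_{h\geq1}\frac{\cos2\pi h\tau}{2\pi^2h^2}.
\]

{\it Step 3: the size of $f_l$.} Put $y=\delta/k$ and
\[
Q_y(x)=\sum_{h\geq1}e^{-hy}\sin hx=\frac{\sin x}{2(\cosh y-\cos x)}.
\]
The function $\log f_l$ belongs to the Hardy space $H^2$ and vanishes at the origin. So \eqref{arg}, applied to $p_l$ and $q_l$, gives $\log|f_l(e^{-y+\ii\theta})|=\int_{-\pi}^\pi Q_y(\theta-t)\xi(t)\,dt$. Substituting $\xi=m(s+E')$ and integrating by parts, we obtain, uniformly in $\theta$,
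\[
\frac1m\log|f_l(e^{-y+\ii\theta})|=\tilde s(\theta)+D(\theta)+o(1),
\]
where
\[
D(\theta)=\int_{-\pi k}^{\pi k}k^{-2}Q_y'(x/k)\;kE(\theta+x/k)\,dx.
\]
In view of \eqref{corr} and $\bar g\log2+\eps\leq\beta\log2+3\eps$, it remains to show that
\begin{equation}\label{peak}
D(\theta)\leq g(\theta)\log2+o(1)\quad\text{uniformly in $\theta$ and $l$.}
\end{equation}

Take any sequence of triples $(n,l,\theta)$ with $n\to\infty$ and $|\theta|\leq\pi$. Along a subsequence, $\theta\to\theta_*$, and the grid (extended by reflection and periodicity) converges in the variable $x$ to a lattice $x_0+\lambda\mathbb{Z}$, where $\lambda=1/w(\theta_*)$. By \eqref{parabola}, $kE(\theta+x/k)$ is uniformly bounded and converges pointwise to $g(\theta_*)\lambda\,b((x-x_0)/\lambda)$. Furthermore,
\[
Q_y'(x)=\frac{\cosh y\cos x-1}{2(\cosh y-\cos x)^2},\qquad
|Q_y'(x)|\leq\frac{1}{2(\cosh y-\cos x)}\leq\frac{3}{x^2+y^2}
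\]
for $|x|\leq\pi$. Thus $k^{-2}Q_y'(x/k)$ is dominated by $3/(x^2+\delta^2)$ on the range of integration, and it converges to $(\delta^2-x^2)/(x^2+\delta^2)^2$. We use dominated convergence, the Fourier series of $b$, and the identity
\[
\int_{\mathbb R}\frac{\delta^2-x^2}{(x^2+\delta^2)^2}\,e^{\ii ux}\,dx=\pi|u|e^{-\delta|u|}.
\]
They show that $D(\theta)$ converges to
\[
-g(\theta_*)\sum_{h\geq1}\frac{e^{-2\pi h\delta/\lambda}}{h}\cos\frac{2\pi hx_0}{\lambda}
=g(\theta_*)\log\big|1-e^{2\pi(\ii x_0-\delta)/\lambda}\big|\leq g(\theta_*)\log2.
\]
This proves \eqref{peak}.
\end{proof}

We now come to the second main theorem.

\begin{theorem}\label{ThmB}
Let $(A_n)$ be regular with density $\rho$. If $k\to\infty$ and $n/(rk)\to\infty$, then
\begin{equation}\label{boundB}
\log_2\kappa_{r,k}(A_n)=\big(\beta+o(1)\big)\frac{n}{rk}.
\end{equation}
\end{theorem}
\begin{proof}
{\it The lower bound.} For each $n$, let $B$ satisfy $r(B)\leq r$ and $|\Lambda(A_n+B)|\leq k$, and take $q$ and $F$ from Lemma \ref{LemF}. Fix $0<\eps<1/5$, and put $\Omega=[2\eps,\pi-2\eps]$ and $\Omega'=[\eps,\pi-\eps]$. Choose $R<1$, independent of $n$, so close to one that
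\begin{equation}\label{choiceR}
L_\eps\int_{\eps\leq|t|\leq\pi}P_R(t)\,dt\leq\eps,\qquad
\int_\Omega P_R(\theta-t)\rho(\theta)\,d\theta\leq(1+\eps)\rho(t)\quad(t\in\Omega').
\end{equation}

Divide $\Omega'$ into $\lceil\eps k\rceil$ equal parts, and subdivide these at the angles of the zeros of $q$. We obtain intervals $I_j=(t_{j-1},t_j)$, $1\leq j\leq k'$, of length $O(1/k)$, where $k'\leq(1+2\eps)k$ for large $n$. The function $N_q$ is constant on each $I_j$. By \eqref{Fprop}, condition (a), and $r=o(n/k)$, there are real constants $c_j$ such that, uniformly,
\begin{equation}\label{linear}
\im F(e^{\ii t})=c_j-\pi n\rho(t_j)\,t+o(n/k),\qquad t\in I_j.
\end{equation}

For $\theta\in\Omega$, define $M(\theta)$ by
\[
\frac1{M(\theta)}=\frac1n\sum_{j=1}^{k'}\frac{P_R(\theta-t_j)}{\rho(t_j)}.
\]
Then $1/M(\theta)=O(k/n)$ uniformly. Consider the integral in \eqref{hyp} with $\zeta_0=Re^{\ii\theta}$ and $M=M(\theta)$. The functions $\phi_\eps$ and $P_R$ are fixed, bounded and uniformly continuous. So, by \eqref{linear} and \eqref{phi}, the interval $I_j$ contributes at most
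\[
\frac{M(\theta)\log2}{n\rho(t_j)}\,P_R(\theta-t_j)+o(1)|I_j|.
\]
These bounds add up to $\log2+o(1)$. By \eqref{choiceR}, the rest of the circle contributes at most $\eps$. For large $n$, Lemma \ref{LemSharp} therefore applies with $\eta=2\eps$, and gives
\[
\re F(Re^{\ii\theta})\geq(\log2-3\eps)M(\theta),\qquad\theta\in\Omega.
\]
The second inequality in \eqref{choiceR} shows that $\int_\Omega\rho/M\leq(1+\eps)k'/n$. By the mean value property and the Cauchy--Schwarz inequality,
\begin{eqnarray*}
\Gamma\ \geq\ F(0)&=&\frac1\pi\int_0^\pi\re F(Re^{\ii\theta})\,d\theta
\ \geq\ \frac{\log2-3\eps}{\pi}\cdot\frac{\big(\int_\Omega\sqrt\rho\,\big)^2}{\int_\Omega\rho/M}\\
&\geq&\frac{\log2-3\eps}{(1+\eps)(1+2\eps)}\cdot\frac1\pi\Big(\int_\Omega\sqrt\rho\,\Big)^2\cdot\frac nk.
\end{eqnarray*}
As $\eps$ is arbitrary, $\Gamma/r\geq(\beta\log2-o(1))m$. Since $m\to\infty$, it follows that $\log_2\|B\|\geq(\beta-o(1))m$.

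{\it The upper bound.} Fix $\eps,\delta>0$ and take the polynomials $q_l$ from Lemma \ref{LemCons}. The matrix $A_n$ is unitarily similar to a direct sum of $r$ Hermitian matrices with characteristic polynomials $p_l$. Applying Lemma \ref{LemPlace} to each summand gives
\begin{equation}\label{residues}
\kappa_{r,k}(A_n)\leq\max_{l}\sum_{p_l(a)=0}\Big|\frac{q_l(a)}{p_l'(a)}\Big|.
\end{equation}

Let $a=\cos\theta$ be a zero of $p_l$, let $n$ be so large that $y=\delta/k\leq1$, and put $z=\cos(\theta+\ii y)$. This corresponds to $\zeta=e^{-y+\ii\theta}$. For $\alpha\in[0,\pi]$ we have
\[
|z-\cos\alpha|^2=4\Big(\sin^2\frac{\theta+\alpha}2+\sinh^2\frac y2\Big)\Big(\sin^2\frac{\theta-\alpha}2+\sinh^2\frac y2\Big),
\]
and $|\sin\frac{\theta+\alpha}2|\geq|\sin\frac{\theta-\alpha}2|\geq|\theta-\alpha|/\pi$. Hence $|z-a|\leq2y$, and
\[
1\leq\frac{|z-\cos\alpha|}{|a-\cos\alpha|}\leq1+\frac{\pi^2y^2}{(\theta-\alpha)^2},\qquad\alpha\neq\theta.
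\]
In particular, $|q_l(a)|\leq|q_l(z)|$. By condition (b), the angles of the zeros of $p_l$ are at least $cr/n$ apart. With $v=\pi\delta m/c$, we obtain
\[
\Big|\frac{q_l(a)}{p_l'(a)}\Big|\leq2y\,|f_l(\zeta)|\prod_{h\geq1}\Big(1+\frac{v^2}{h^2}\Big)^2\leq2y\,e^{2\pi v}|f_l(\zeta)|,
\]
where the last step uses the product formula for $\sinh(\pi v)/(\pi v)$. Each $p_l$ has at most $2n/r$ zeros. So \eqref{residues} and Lemma \ref{LemCons} yield
\[
\log\kappa_{r,k}(A_n)\leq\log(4\delta m)+m\Big(\beta\log2+3\eps+\frac{2\pi^2\delta}{c}+o(1)\Big).
\]
Since $\eps$ and $\delta$ are arbitrary, \eqref{boundB} follows.
\end{proof}

Inverting \eqref{boundB} gives the asymptotically best lower bound on $|\Lambda(A_n+B)|$ in terms of the rank and norm of the update.

\begin{corollary}\label{CorK}
Let $(A_n)$ be regular with density $\rho$, and let $r$ and $K$ depend on $n$ in such a way that $K\to\infty$ and $n/(r\log K)\to\infty$. Then
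\begin{equation}\label{boundK}
\min\big\{|\Lambda(A_n+B)|:\ r(B)\leq r,\ \|B\|\leq K\big\}=\big(\beta+o(1)\big)\frac{n}{r\log_2K}.
\end{equation}
\end{corollary}
\begin{proof}
Fix $0<\eps<1$ and put $k_\pm=\lfloor(1\pm\eps)\beta n/(r\log_2K)\rfloor$. Both sequences satisfy \eqref{regime}. By Theorem \ref{ThmB},
\[
\log_2\kappa_{r,k_\pm}(A_n)=\frac{1+o(1)}{1\pm\eps}\log_2K.
\]
Thus $\kappa_{r,k_+}(A_n)<K<\kappa_{r,k_-}(A_n)$ for large $n$, and the minimum lies in $(k_-,k_+]$.
\end{proof}

\begin{remark}
For a regular sequence, condition {\rm(b)} implies that $e(A_n)$ is of order $n$. Hence \eqref{boundA} is sharp up to a constant factor in the range of Corollary \ref{CorK}. The lower bound in Theorem \ref{ThmB} does not use {\rm(b)}. If the matrices $A_n$ are real, then the updates in the upper bound can be chosen real.
\end{remark}

\begin{example}
The matrices of Theorem \ref{ThmPath} form a regular sequence with $\rho=1/\pi$ and $\beta=1$. For any $\rho$ as in Definition \ref{DefReg}, the angles given by $\int_0^{\theta_i}\rho=(i-\frac12)/n$ also define a regular sequence, with $C_\eps=1$ and $c=1/\max\rho$.

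{\rm(i)} The equally spaced eigenvalues $a_i=1-(2i-1)/n$ correspond to $\rho=\frac12\sin\theta$, and
\[
\beta=\frac1{2\pi}\Big(\int_0^\pi\sqrt{\sin\theta}\,d\theta\Big)^2\approx0.914.
\]

{\rm(ii)} The quantiles of the semicircle law correspond to $\rho=\frac2\pi\sin^2\theta$, and $\beta=8/\pi^2$.

In each case, the fewest distinct eigenvalues left by a rank-one update of norm at most $n$ is $(\beta+o(1))n/\log_2n$. With no restriction on the norm, a rank-one update can leave a single eigenvalue.
\end{example}

Finally, we compare with singular values. Let $\sigma(M)$ be the set of distinct singular values of $M$. Wang and Wu \cite{WW} proved that
\[
|\sigma(A+B)|\leq\big(2r(B)+1\big)|\sigma(A)|-|\sigma(A)\backslash\sigma(A+B)|.
\]
Exchanging $A$ and $A+B$ gives $|\sigma(A_n+B)|\geq n/(4r+2)$ for a regular sequence, whatever the norm of $B$. Similarly, \eqref{reverse} gives $|\Lambda(A_n+B)|\geq n/(r+1)$ when $A_n+B$ is diagonalizable. Thus the gain of the factor $\log_2K$ in \eqref{boundK} is possible only through defectivity, and it has no counterpart for singular values.

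\end{document}
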